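\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hG}{\widehat G}
\newcommand{\hphi}{\widehat\phi}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}

\title{What Efficient Recursion Can Preserve:\\
Usable Predictive Sufficiency for Low-Rank Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive state can be statistically sufficient and yet infeasible to compute. Guarantees based on conditional mutual information therefore say little once a single input is too complex for the encoder to model. We prove a closure theorem whose benchmark is every predictor of a given circuit size that reads all the inputs at once. Suppose that the inputs lie on a tree with $n$ nodes and at most two children per node, and that their joint law with a $K$-valued target has rank at most $r$ across every interface. For every $s$, there is a recursion with $O(r\log(nrK/\varepsilon))$ bits per state, and with circuits of size $\poly(s,n,r,K,1/\varepsilon)$, whose classification error and log loss exceed those of any size-$s$ predictor by at most $\varepsilon$. Nothing else is assumed about the inputs. The memory bound is optimal up to its logarithm: $\Omega(r)$ bits can be necessary even when $\log_2r$ bits are statistically sufficient. We also give a learning version for binary targets, on trees with observed Markov events of non-negligible probability and on low-rank sequences with well-conditioned tests. Given a weak learner for functions of one input, it runs in polynomial time and competes with every bounded predictor that lies in the learner's class in each input separately. Neither test coverage nor a correctly specified regression is required.
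\end{abstract}

\section{Introduction}

Recurrent memories, tree networks and context compressors all replace a growing collection of inputs by a small state. Each input may be an image, a document or a program trace. The usual alternative keeps all the inputs and processes them jointly. Choosing between these designs requires knowing how much predictive power the small state gives up.

\citet{Wang2026} study this question through local predictive sufficiency. Under Markov assumptions, they bound the change in the root posterior by a sum of conditional mutual informations, one for each interface. To connect this bound to a trainable statistic, they need finite tests that cover the conditional law and a readout class that approximates the true conditional means. With rich inputs, no feasible encoder need come close to the true posterior. The relevant competitor is then a feasible model with full context, and there is a natural reason to expect it to win. A later input might reveal how to use an earlier one, after the recursion has discarded it.

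\textbf{Usable Predictive Sufficiency.}
We call a state \emph{usably sufficient} if no small circuit, even one that sees all the data behind the state, can distinguish the true target from a target drawn from the state's readout. We show that such states exist, are small, and can be updated efficiently whenever the dependence across each interface has low rank. On such data, full context saves at most a polynomial amount of computation. This holds even when every efficient predictor is far from Bayes optimal.

The closest earlier result is that of \citet{MPV2025}, who use multicalibration to characterize efficient testing between two product distributions. Their setting is an analogue of ours with one hidden bit that never changes. A general low-rank law is a network of signed tensors, and a direct hybrid argument for such a network loses a factor exponential in $n$. We avoid this loss by auditing each local tensor against tests that also read its own value. These tests stop the $\ell_1$ norm of the approximate network from growing, so local errors essentially add.

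The paper makes three contributions. \textit{(1) Theory.} Rank $r$ implies efficient, usably sufficient states of $r$ coordinates at all interfaces simultaneously (Theorem~\ref{thm:closure}). \textit{(2) Learning.} Under either of two observability assumptions, regression on single inputs yields a root guarantee against predictors with interactions of every order (Theorem~\ref{thm:learn}). \textit{(3) Separations.} Usable memory can be exponentially larger than statistical memory, and plain least squares does not give the learning guarantee (Section~\ref{sec:sep}). Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries and Problem Formulation}

\subsection{Recursive Compression Setup}

\noindent\textbf{Recursive setting.}
Fix a rooted tree with $n$ nodes and root $\rho$. Node $v$ carries an input $X_v\in\{0,1\}^d$, and $Y$ is a finite-valued target. Write $P$ for their joint law. Let $A_v$ collect the inputs in the subtree of $v$, including $X_v$. Let $B_v$ collect all the other inputs together with $Y$. Thus $A_\rho=X$ and $B_\rho=Y$. A \emph{recursion} computes
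\[
Z_v=\Gamma_v\bigl(X_v,(Z_c)_{c\text{ a child of }v}\bigr)
\]
from the leaves to the root. Circuits are Boolean with fan-in two, and their size is the number of gates.

\begin{definition}[Predictive Rank]
The law $P$ has \emph{predictive rank at most $r$} if, for every $v$, the matrix $\bigl(P(A_v=a,B_v=b)\bigr)_{a,b}$ has rank at most $r$.
\end{definition}

Equivalently, the conditional law of $B_v$ is a linear function of some $r$ features of $A_v$. Those features need not be efficiently computable. The definition covers three standard situations.
\begin{itemize}
\item Hidden Markov chains and trees with $r$ states and arbitrary emissions. This includes the model of \citet{Wang2026} with $r$-valued events, conditionally independent local inputs and no retained context.
\item Linear predictive state representations and observable operator models of dimension $r$ \citep{Littman2001,Jaeger2000}.
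\item Laws for which every $A_v$ has a sufficient statistic for $B_v$ with at most $r$ values.
\end{itemize}

\subsection{Predictive Preservation under a Computational Budget}

Our criterion is outcome indistinguishability \citep{Dwork2021}, imposed on a predictor that sees only the state.

\begin{definition}[Usable Deficiency]
Let $Y'$ be a function of $B_v$, and let $p(\cdot\mid Z_v)$ be a readout for it. Given $A_v$, draw $\widetilde Y\sim p(\cdot\mid Z_v)$. The \emph{usable deficiency} at size $s$ is
\[
\delta_v^{\,s}(Y',p):=\max_{D}\bigl|\E D(A_v,Z_v,Y')-\E D(A_v,Z_v,\widetilde Y)\bigr|,
\]
where $D$ ranges over $\{0,1\}$-valued circuits of size at most $s$.
\end{definition}

With no bound on $s$, this is the expected total variation distance between the readout and the posterior $\mathcal L(Y'\mid A_v)$.

\begin{theorem}[Efficient Recursive Closure]\label{thm:closure}
Suppose that every node has at most two children and that $P$ has predictive rank at most $r$. For all integers $s,K\ge2$ and all $\varepsilon\in(0,1)$, there is a recursion with the following properties.
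\begin{enumerate}
\item[(a)] Each state is a vector of at most $r$ numbers, each with $O(\log(nrK/\varepsilon))$ bits.
\item[(b)] Each $\Gamma_v$ is a circuit of size $s\cdot\poly(n,r,K,1/\varepsilon)$.
\item[(c)] For every $v$ and every function $Y'$ of $B_v$ with at most $K$ values, some readout
$p(y\mid z)\propto\max\{\ip{\lambda_y}{z},0\}$ satisfies
\[
\delta_v^{\,s}(Y',p)\le\varepsilon .
\]
The vectors $\lambda_y$ have the same precision as the states. The readout is uniform if all its weights vanish.
\end{enumerate}
\end{theorem}

The state size depends neither on the competitor's size $s$ nor on the input length $d$. The same states serve all the targets in (c). By comparison, the exact filter may require a table with $2^d$ entries at each node.

\begin{corollary}[Matching Full-Context Predictors]\label{cor:loss}
Under the hypotheses of Theorem~\ref{thm:closure}, let $Y$ have $K$ values. There is a recursion with $O(r\log(nrK/\varepsilon))$ bits per state and total size $\poly(s,n,r,K,1/\varepsilon)$, with a classifier $\widehat y(Z_\rho)$ and a probability readout $\bar p(\cdot\mid Z_\rho)$, such that
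\[
P(\widehat y\ne Y)\le P(g(X)\ne Y)+\varepsilon,
\qquad
\E\log\frac1{\bar p(Y\mid Z_\rho)}\le\E\log\frac1{h(Y\mid X)}+\varepsilon .
\]
Here $g$ is any size-$s$ classifier, and $h$ is any size-$s$ circuit that outputs a probability vector in binary.
\end{corollary}

In a hidden Markov tree, the restriction to two children is harmless. Any group of sibling subtrees is separated from the rest by one hidden state, so large nodes can be split without raising the rank bound. Also, if $P$ is only within total variation $\beta$ of a law of predictive rank at most $r$, then Theorem~\ref{thm:closure}(c) holds with $\varepsilon+2\beta$. This is because the deficiency is a maximum of expectations of functions bounded by one.

\section{Learning for Usable Preservation}\label{sec:learn}

\subsection{Local Targets and Local Learners}

Theorem~\ref{thm:closure} asserts that certain circuits exist. We now learn a recursion from independent training records. In this section $Y\in\{0,1\}$, $r\ge2$ and $\sigma\in(0,1]$. A record may contain finite-valued events $Y_v$ that are unavailable at test time. We assume one of the following.

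\medskip\noindent\textbf{(A) Observed Markov events.}
The tree is arbitrary. Put $Y_{\pa(\rho)}:=Y$. Each event, including $Y$, has at most $r$ values, each of probability at least $\sigma$. The law of a record is
\[
P(y)\prod_vP(x_v,y_v\mid y_{\pa(v)}).
\]
The \emph{local target} $T_v$ is the one-hot matrix of $(Y_{\pa(v)},Y_v)$, which is the adjacent pair of \citet{Wang2026}.

\medskip\noindent\textbf{(B) Observable low-rank sequences.}
The tree is a path $1,\dots,n$ with root $n$. For $1\le t<n$, the joint probability matrix of the past $(X_u,Y_u)_{u\le t}$ and the future $((X_u,Y_u)_{u>t},Y)$ has rank $r_t\le r$. We are given a function $I_t$ of the past and a function $O_t$ of the future. Both take values in $[-1,1]^{r_t}$, the first coordinate of $O_t$ is $1$, and
\[
\Sigma_t:=\E[O_tI_t^\top]\quad\text{has least singular value at least }\sigma .
\]
Put $I_0=\Sigma_0=1$ and $O_n=(1,Y)^\top$. The local target is $T_t:=O_tI_{t-1}^\top$. The events need not be Markov and may be absent altogether.

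\medskip\noindent\textbf{Local learners.}
Let $\mathcal F_v$ be a class of functions from $\{0,1\}^d$ to $[-1,1]$ that contains the constant $1$. A \emph{weak learner} for $\mathcal F_v$ receives $\gamma>0$ and samples of a pair $(x,t)$ with $|t|\le2$. In polynomial time it returns a polynomial-time function $g$ with values in $[-1,1]$. If $\sup_{f\in\mathcal F_v}|\E[f(x)t]|>\gamma$, then $\E[g(x)t]\ge\alpha$ with probability at least $2/3$. Here $\alpha=\alpha(\gamma)\le\gamma$ and $1/\alpha\le\poly(1/\gamma)$.

For example, take a feature map with $\|\Phi(x)\|\le1$, and suppose that the members of $\mathcal F_v$ have the form $\ip w{\Phi(x)}$ with $\|w\|\le R$. Estimate $\E[t\Phi(x)]$ from $O(R^2/\gamma^2)$ samples and normalize the estimate. This gives a weak learner with $\alpha=\gamma/(2R)$, whose sample size does not depend on the feature dimension.

\medskip\noindent\textbf{Competitors.}
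Let $\mathcal H$ consist of all functions $h(x)\in[-1,1]$ such that, for every $v$, fixing all inputs other than $x_v$ leaves a member of $\mathcal F_v$. The interaction between inputs is otherwise unrestricted. For affine classes, $\mathcal H$ contains bounded multi-affine functions of degree $n$, including ones with no short description.

\subsection{Gated Regression}

We fit $\hG_v(x)$ to $G_v(x):=\E[T_v\mid X_v=x]$. The fits are combined by belief propagation in case (A) and by a predictive state update in case (B).

A \emph{gate} $\chi$ is a bounded function computed from the current recursion. An \emph{environment} $\omega$ for $v$ fixes every argument of the gate except $x_v$. The algorithm multiplies the local residual by $\chi(\omega,X_v)$ before calling the learner. Appendix~\ref{app:learn} specifies the gates and the laws $\pi_v$ of the environments.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
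\textbf{Algorithm 1: Gated Regression.} Start from $\hG_v=0$ for all $v$, and repeat the following round with fresh samples.
\begin{enumerate}
\item For each node $v$ and entry $i$, try the candidates $c=\pm1$. A candidate is \emph{accepted} if its estimated correlation with $(T_v-\hG_v(X_v))_i$ is at least $3\alpha/4$.
\item If none is accepted, draw environments $\omega\sim\pi_v$ for every $v$. For each $\omega$, each coordinate $\chi$ of a gate and each $i$, run the weak learner on
$\bigl(X_v,\ \chi(\omega,X_v)(T_v-\hG_v(X_v))_i\bigr)$.
With its output $g$, try $c=\chi(\omega,\cdot)g$.
\item If some candidate is accepted, choose one, add $\alpha c/2$ to the corresponding entry of $\hG_v$, and clip. The clipping range is $[0,1]$ in case (A) and $[-1,1]$ in case (B). Otherwise stop.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Properties and Predictive Guarantees}

\begin{theorem}[Root Guarantee from Single-Input Regression]\label{thm:learn}
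Assume (A) or (B), and suppose that each $\mathcal F_v$ has a weak learner. Let $\Psi$ be a finite list of efficiently computable functions from $[0,1]$ to $[-1,1]$, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~1 stops after
\[
\poly\bigl(n,r,1/\sigma,|\Psi|,1/\varepsilon,\log(1/\delta)\bigr)
\]
samples, real arithmetic operations, and calls to the learners and their outputs. It returns a recursion with at most $r$ real numbers per state and a root prediction $p=p(Z_\rho)\in[0,1]$ such that
\begin{equation}\label{eq:mc}
\bigl|\E[(Y-p)\,\psi(p)\,h(X)]\bigr|\le\varepsilon
\qquad\text{for all }h\in\mathcal H,\ \psi\in\Psi .
\end{equation}
In particular, with $\Psi=\{1,\ p,\ \operatorname{sign}(2p-1)\}$, every $h\in\mathcal H$ satisfies
\[
\E(Y-p)^2\le\E(Y-h)^2+4\varepsilon,
\qquad
\E[(2Y-1)\operatorname{sign}(2p-1)]\ge\E[(2Y-1)h]-4\varepsilon .
\]
\end{theorem}

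The bound contains no approximation residual. The learned $\hG_v$ may stay a constant distance from $G_v$ at every node. A weaker local class shrinks $\mathcal H$, but it creates no error term that accumulates with depth.

\section{Separations}\label{sec:sep}

\textit{(1) Can an efficient state be as small as a sufficient statistic?}
In general it cannot.

\begin{theorem}[Statistical versus Usable Memory]\label{thm:lower}
For every sufficiently large power of two $r$, there is a law of predictive rank at most $r$ on a path with two inputs and a binary target such that:
\begin{enumerate}
\item[(a)] a $\log_2r$-bit function of $X_1$ is exactly sufficient for $(X_2,Y)$;
\item[(b)] a circuit of size $O(r)$ computes $Y$ from $(X_1,X_2)$ without error;
\item[(c)] every recursive classifier of total size at most $2^{r/4}$ whose state $Z_1$ has $b$ bits has accuracy at most $\frac12+\sqrt{b/r}+2^{-r/16}$.
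\end{enumerate}
\end{theorem}

Consider binary targets and laws that have a $k$-bit sufficient statistic at every interface. At a small fixed accuracy, the worst-case memory needed to match efficient predictors with polynomial overhead is therefore between $\Omega(2^k)$ and $O(2^k(k+\log n))$ bits.

\medskip
\textit{(2) Would ordinary least squares be enough?}
It would not, even with unlimited data.

\begin{prop}[Failure of Ungated Regression]\label{prop:ls}
For every $n$, there is a law of type (A) on a path, with $r=2$, $\sigma=1/2$ and three-valued scalar inputs, that has the following two properties. Belief propagation with the population least-squares affine fits of the local targets has classification error at least $\frac12(1-(11/12)^n)$. Some randomized classifier whose acceptance probability is affine in each input has error at most $e^{-n/18}$.
\end{prop}

\section{Conclusion}

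Predictive rank $r$ allows an efficient recursion to match all full-context predictors of a given size, using states of about $r$ bits up to a logarithmic factor. This amount of memory is necessary in the worst case. The local requirement is that each fitted tensor pass tests that can read its own value. With suitable observations, regression on one input at a time enforces the tests that the root guarantee needs.

\noindent\textbf{Limitations.}
Theorem~\ref{thm:closure} is nonuniform, and its recursion is polynomially larger than the competitor. The rank assumption must hold exactly, or for one law close to $P$; separate approximations at each cut are not treated. Context that bypasses compression is also not treated. Theorem~\ref{thm:learn} is relative to the weak learners, and on branching trees it needs observed Markov events. We do not know whether case (B) extends to all trees in polynomial time.

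\begin{thebibliography}{99}\small
\bibitem[Bourlard and Morgan(1994)]{Bourlard1994} H. Bourlard and N. Morgan. \emph{Connectionist Speech Recognition: A Hybrid Approach}. Kluwer, 1994.
\bibitem[Collina et al.(2025)]{Collina2025} N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi. Collaborative prediction: Tractable information aggregation via agreement. Preprint, 2025.
\bibitem[Dwork et al.(2021)]{Dwork2021} C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. \emph{STOC}, 2021.
\bibitem[Feng and Meng(2026)]{Feng2026} P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.
\bibitem[Goldreich and Krawczyk(1992)]{GK1992} O. Goldreich and H. Krawczyk. Sparse pseudorandom distributions. \emph{Random Structures and Algorithms}, 1992.
\bibitem[Gopalan et al.(2022a)]{Omni2022} P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. \emph{ITCS}, 2022.
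\bibitem[Gopalan et al.(2022b)]{Low2022} P. Gopalan, M. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. \emph{COLT}, 2022.
\bibitem[Guth Jarkovsk\'y et al.(2020)]{Guth2020} J. Guth Jarkovsk\'y, A. Moln\'ar, N. Schuch, and J. I. Cirac. Efficient description of many-body systems with matrix product density operators. arXiv:2003.12418, 2020.
\bibitem[H\'ebert-Johnson et al.(2018)]{HKRR2018} \'U. H\'ebert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem[Hefny et al.(2015)]{Hefny2015} A. Hefny, C. Downey, and G. Gordon. Supervised learning for dynamical system learning. \emph{NeurIPS}, 2015.
\bibitem[Hsu et al.(2012)]{HKZ2012} D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 2012.
\bibitem[Hu and Vadhan(2025)]{Hu2025} L. Hu and S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. \emph{TCC}, 2025.
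\bibitem[Jaeger(2000)]{Jaeger2000} H. Jaeger. Observable operator models for discrete stochastic time series. \emph{Neural Computation}, 2000.
\bibitem[Kandasamy et al.(2016)]{Kandasamy2016} K. Kandasamy, M. Al-Shedivat, and E. Xing. Learning HMMs with nonparametric emissions via spectral decompositions of continuous matrices. \emph{NeurIPS}, 2016.
\bibitem[Kumar and Isola(2026)]{Kumar2026} A. Kumar and P. Isola. Pretraining recurrent networks without recurrence. arXiv:2606.06479, 2026.
\bibitem[Lindenstrauss and Tzafriri(1977)]{LT1977} J. Lindenstrauss and L. Tzafriri. \emph{Classical Banach Spaces I}. Springer, 1977.
\bibitem[Littman et al.(2001)]{Littman2001} M. Littman, R. Sutton, and S. Singh. Predictive representations of state. \emph{NeurIPS}, 2001.
\bibitem[Liu and Moitra(2025)]{Liu2025} A. Liu and A. Moitra. Model stealing for any low-rank language model. \emph{STOC}, 2025.
\bibitem[Marcussen et al.(2025)]{MPV2025} C. Marcussen, A. Putterman, and S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. \emph{CCC}, 2025.
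\bibitem[Muroga(1971)]{Muroga1971} S. Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.
\bibitem[Song et al.(2010)]{Song2010} L. Song, B. Boots, S. Siddiqi, G. Gordon, and A. Smola. Hilbert space embeddings of hidden Markov models. \emph{ICML}, 2010.
\bibitem[Trevisan et al.(2009)]{TTV2009} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem[Wang et al.(2026)]{Wang2026} P. Wang, F. Shiyang, H. Gao, C. Zhao, D. Yuan, H. Chen, and G. Ding. What to preserve in recursive computation: A local predictive sufficiency principle. arXiv:2610.04303, 2026.
\bibitem[Xu et al.(2020)]{Xu2020} Y. Xu, S. Zhao, J. Song, R. Stewart, and S. Ermon. A theory of usable information under computational constraints. \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

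The question comes from \citet{Wang2026}, whose guarantees concern true conditional laws. \citet{Kumar2026} train recurrent updates from predictive states produced by a full-context encoder. \citet{Feng2026} bound recursive memory for known sources without charging for the computation of updates. \citet{Xu2020} introduced usable information, which restricts the observer and need not obey the data-processing inequality.

Lemma~\ref{lem:reg} below is a standard form of the regularity and multicalibration arguments of \citet{TTV2009}, \citet{HKRR2018} and \citet{Dwork2021}. Restricting how tests depend on a vector prediction, in order to avoid exponential cost, appears in \citet{Low2022} and \citet{Hu2025}. The passage from such tests to loss guarantees follows the idea of \citet{Omni2022}. Applied to the whole input, these results produce a predictor that again reads the whole input, so they do not bound recursive memory.

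\citet{MPV2025} multicalibrate a single sample and then use a hybrid argument over independent samples. We use that outline. Full multicalibration of each local tensor would extend it to low-rank laws, but with a number of cells exponential in a power of $r$. The new step in Theorem~\ref{thm:closure} is Lemma~\ref{lem:count}, whose cost is polynomial in both the rank and the size of the tree. Auerbach bases were used to merge low-rank approximations by \citet{Guth2020}, and the related barycentric spanners were used by \citet{Liu2025}.

Inserting learned local posteriors into a hidden Markov model goes back to \citet{Bourlard1994}. The update in case (B) is the spectral one of \citet{HKZ2012}, whose sample bound depends on the effective number of observation symbols. Extensions to rich observations use kernel or smoothness assumptions, or carry the regression error into the final bound \citep{Song2010,Hefny2015,Kandasamy2016}. Theorem~\ref{thm:learn} changes the benchmark and has no such term. \citet{Collina2025} combine local learners without structural assumptions on the law, using repeated interaction, and compete with sums of local functions. Our assumptions permit one pass at test time and interactions of every order. Theorem~\ref{thm:lower} combines the standard information bound for the index problem with a counting argument of the kind used by \citet{GK1992}.

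\section{Theoretical Results and Proofs}\label{app:proofs}

\subsection{Proof of Efficient Recursive Closure}

We use two classical facts.
\begin{itemize}
\item \emph{Auerbach's lemma} \citep{LT1977}. Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
\item \emph{Integer weights} \citep{Muroga1971}. Every linear threshold function of $N$ bits has a representation with integer weights of $O(N\log N)$ bits. It therefore has a circuit of size $\poly(N)$.
\end{itemize}
For $\gamma$ a negative power of two, put $\mathbb G:=\gamma\mathbb Z\cap[-1,1]$. We encode an element of $\mathbb G$ so that it is an affine function of its bits.

\begin{lemma}[Local regularity]\label{lem:reg}
Let $\mu$ be a law on $\{0,1\}^d$, let $G:\{0,1\}^d\to[-1,1]^m$, and let $s'\ge1$. There is a map $\hG:\{0,1\}^d\to\mathbb G^m$ of circuit size $O(m\gamma^{-2}(s'+\log(1/\gamma)))$ such that
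\begin{equation}\label{eq:reg}
\bigl|\E_{x\sim\mu}[f(x,\hG(x))\,(G_i(x)-\hG_i(x))]\bigr|\le\gamma
\end{equation}
for every $i$ and every $\{0,1\}$-valued circuit $f$ of size at most $s'$.
\end{lemma}

\begin{proof}
Start with $\hG=0$. If \eqref{eq:reg} fails for some $f$ and $i$, add $\pm\gamma f(x,\hG(x))$ to $\hG_i(x)$, with the sign of the violation, and clip to $[-1,1]$. The values stay in $\mathbb G$. The potential $\E\|G-\hG\|_2^2$ starts at most $m$ and falls by at least $2\gamma^2-\gamma^2$. Hence there are at most $m/\gamma^2$ updates. Each update reuses the wires that carry the previous value, so it adds $s'+O(\log(1/\gamma))$ gates.
\end{proof}

We now prove Theorem~\ref{thm:closure}. Let $\gamma$ be the largest power of two not exceeding $\varepsilon/(54nr^4K)$. For a scalar function on a finite set, $\|\cdot\|_1$ denotes the sum of its absolute values.

\medskip\noindent\textbf{Step 1: A bounded exact factorization.}
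Let $V_v$ be the span of the functions $a\mapsto P(A_v=a,B_v=b)$, and let $r_v\le r$ be its dimension. Choose an Auerbach basis $\phi_v=(\phi_{v,1},\dots,\phi_{v,r_v})$ of $(V_v,\|\cdot\|_1)$. With $N_v(\lambda):=\|\ip\lambda{\phi_v}\|_1$, we have
\begin{equation}\label{eq:auer}
\|\phi_{v,l}\|_1=1,\qquad \|\lambda\|_\infty\le N_v(\lambda).
\end{equation}
Call the children of $v$ by the names $1$ and $2$, and write $a=(a_1,a_2,x)$. A missing child is given a single configuration and the scalar basis $\phi=1$.

For fixed $(a_2,x)$, each generator of $V_v$ is a generator of $V_1$. The corresponding statement holds for the second child. Hence $\phi_{v,l}(\cdot,\cdot,x)\in V_1\otimes V_2$. Applying \eqref{eq:auer} in each factor shows that its coefficients in the product basis have absolute value at most $\|\phi_{v,l}(\cdot,\cdot,x)\|_1$. Define the probability law
\[
\mu_v(x):=\frac1{r_v}\sum_l\|\phi_{v,l}(\cdot,\cdot,x)\|_1 .
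\]
There are therefore tensors $G_v(x)$ with entries in $[-1,1]$ such that
\[
\phi_v(a)=r\mu_v(x)\,G_v(x)[\phi_1(a_1),\phi_2(a_2)],
\qquad\text{where }G[z,z']_l:=\sum_{i,j}G_{lij}z_iz'_j .
\]

\noindent\textbf{Step 2: The recursion.}
Given a tensor $G$ and vectors $z_1,z_2$ over $\mathbb G$, put $u=G[z_1,z_2]$. Let $C(G,z_1,z_2)$ be $u/\|u\|_\infty$ rounded coordinatewise to $\mathbb G$, or $0$ if $u=0$. This map has a circuit of size $c=\poly(r,\log(1/\gamma))$.

Fix $s_0=Ks+\poly(r,K,\log(1/\gamma))$, with the polynomial large enough for the threshold and readout tests below. Apply Lemma~\ref{lem:reg} to $(\mu_v,G_v)$ with $s'=s_0+nc$, and set
\[
z_v:=C(\hG_v(x_v),z_1,z_2),
\]
where $z=1$ for a missing child. Properties (a) and (b) follow.

For the analysis only, we restore the discarded scale. Put $w=1$ for a missing child, and define
\[
w_v:=r\mu_v(x)\,\|\hG_v(x)[z_1,z_2]\|_\infty\,w_1w_2\ \ge0,
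\qquad \hphi_v:=w_vz_v .
\]
Then, pointwise,
\begin{equation}\label{eq:round}
\bigl\|\hphi_v-r\mu_v\hG_v[\hphi_1,\hphi_2]\bigr\|_\infty\le\gamma w_v
\le\gamma r\mu_v\sum_{i,j}|\hphi_{1,i}|\,|\hphi_{2,j}| .
\end{equation}

\noindent\textbf{Step 3: Local errors add.}
Let $\mathcal T_v$ be the set of Boolean functions $a\mapsto D(a,z_v(a))$, where $D$ has size at most $s_0+c\cdot\operatorname{depth}(v)$ and the root has depth zero. Fixing $(a_2,x)$ in a member of $\mathcal T_v$ gives a member of $\mathcal T_1$. Indeed, $\hG_v(x)$ and $z_2$ become constants, and one copy of $C$ computes $z_v$ from $z_1$. The same holds for the second child. Likewise, fixing $(a_1,a_2)$ gives a test covered by \eqref{eq:reg}.

Let $n_v$ be the number of nodes in the subtree of $v$, with $n_v=0$ for a missing child. Put
\[
\theta:=8r^4\gamma,\qquad 1+2\eta_v:=(1+2\theta)^{n_v}.
\]
Since $n\theta\le1/4$, we have $\eta_v\le2n\theta\le1/2$.

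\begin{lemma}[Signed counting]\label{lem:count}
For every $v$, every $\lambda\in\mathbb R^{r_v}$ and every $f\in\mathcal T_v$,
\begin{align}
\Bigl|\sum_af(a)\ip\lambda{\phi_v(a)-\hphi_v(a)}\Bigr|&\le\eta_vN_v(\lambda),\label{eq:weak}\\
\|\ip\lambda{\hphi_v}\|_1&\le(1+2\eta_v)N_v(\lambda).\label{eq:norm}
\end{align}
\end{lemma}

\begin{proof}
We first show that \eqref{eq:weak} implies \eqref{eq:norm}. The functions $f_\pm=\one\{\pm\ip\lambda{z_v}>0\}$ are threshold functions of the bits of $z_v$, so they lie in $\mathcal T_v$. Since $w_v\ge0$,
\[
\|\ip\lambda{\hphi_v}\|_1=\sum_a(f_+-f_-)\ip\lambda{\hphi_v}
\le\sum_a(f_+-f_-)\ip\lambda{\phi_v}+2\eta_vN_v(\lambda)\le(1+2\eta_v)N_v(\lambda).
\]

We prove \eqref{eq:weak} by induction from the leaves. Both claims are trivial for a missing child. Write $N=N_v(\lambda)$, and consider the following functions of $(a_1,a_2,x)$:
\begin{gather*}
g_0=\ip\lambda{\phi_v},\qquad
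g_1=r\mu_v\ip\lambda{G_v[\hphi_1,\phi_2]},\qquad
g_2=r\mu_v\ip\lambda{G_v[\hphi_1,\hphi_2]},\\
g_3=r\mu_v\ip\lambda{\hG_v[\hphi_1,\hphi_2]},\qquad
g_4=\ip\lambda{\hphi_v}.
\end{gather*}
For fixed $(a_2,x)$, there is a vector $\lambda'$ with $g_0=\ip{\lambda'}{\phi_1}$ and $g_1=\ip{\lambda'}{\hphi_1}$. Moreover $\sum_{a_2,x}N_1(\lambda')=\|g_0\|_1=N$. The two claims for the first child give
\[
\Bigl|\sum f\,(g_0-g_1)\Bigr|\le\eta_1N,\qquad\|g_1\|_1\le(1+2\eta_1)N .
\]
For fixed $(a_1,x)$, the function $g_1$ lies in $V_2$. The same argument gives
\[
\Bigl|\sum f\,(g_1-g_2)\Bigr|\le\eta_2\|g_1\|_1\le\eta_2(1+2\eta_1)N .
\]
By \eqref{eq:auer} and \eqref{eq:norm}, each coordinate of $\hphi_1$ and of $\hphi_2$ has $\ell_1$ norm at most $2$. Apply \eqref{eq:reg} for each fixed $(a_1,a_2)$ and each tensor entry. This gives
\[
\Bigl|\sum f\,(g_2-g_3)\Bigr|\le r\gamma\|\lambda\|_1\sum_{i,j}\|\hphi_{1,i}\|_1\|\hphi_{2,j}\|_1\le4r^3\gamma\|\lambda\|_1 .
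\]
By \eqref{eq:round}, $\|g_3-g_4\|_1$ obeys the same bound. Since $\|\lambda\|_1\le rN$, the total error is at most $\eta'N$, where $\eta'=\eta_1+\eta_2(1+2\eta_1)+\theta$. Finally,
\[
1+2\eta'=(1+2\eta_1)(1+2\eta_2)+2\theta=(1+2\theta)^{n_v-1}+2\theta\le1+2\eta_v .\qedhere
\]
\end{proof}

\noindent\textbf{Step 4: The readout.}
Fix $v$ and $Y'$. The function $a\mapsto P(a,y):=P(A_v=a,Y'=y)$ lies in $V_v$. It thus equals $\ip{\lambda_y^*}{\phi_v(a)}$, with $\|\lambda^*_y\|_\infty\le N_v(\lambda_y^*)=P(Y'=y)$. Round $\lambda_y^*$ to $\lambda_y\in\mathbb G^{r_v}$, and let $p$ be the readout in (c). Define the signed measure $Q(a,y):=\ip{\lambda_y}{\hphi_v(a)}$, with positive and negative parts $Q_+$ and $Q_-$. For any tests $f_y\in\mathcal T_v$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:PQ}
\Bigl|\sum_{a,y}f_y(a)\bigl(P(a,y)-Q(a,y)\bigr)\Bigr|\le\eta_v+2rK\gamma=:\eta\le18nr^4K\gamma\le\varepsilon/3 .
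\end{equation}
Take $f_y=\one\{\ip{\lambda_y}{z_v}<0\}$. Since $P\ge0$, we obtain $\|Q_-\|_1\le\eta$.

Now let $D$ have size at most $s$, and put
\[
\bar D(a):=\sum_yp(y\mid z_v)D(a,z_v,y),\qquad\tau(a,y):=D(a,z_v,y)-\bar D(a)\in[-1,1].
\]
The quantity to be bounded is $|\sum\tau P|$. The value $\bar D(a)$ is a ratio of integers with $O(\log(rK/\gamma))$ bits, computed from $K$ copies of $D$. Hence $\one\{\bar D>t\}\in\mathcal T_v$ for every real $t$. Since $\bar D=\int_0^1\one\{\bar D>t\}\,dt$, inequality \eqref{eq:PQ} gives $|\sum\tau(P-Q)|\le2\eta$.

For each $a$, the vector $Q_+(a,\cdot)$ is a multiple of $p(\cdot\mid z_v)$, so $\sum\tau Q_+=0$. Therefore $|\sum\tau P|\le2\eta+\|Q_-\|_1\le3\eta\le\varepsilon$. This proves Theorem~\ref{thm:closure}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Apply Theorem~\ref{thm:closure} at the root with accuracy $\varepsilon'=\varepsilon^2/(8K)$, and with a size parameter $\poly(s,r,K,\log(n/\varepsilon'))$ large enough for the tests below. This choice is not circular, because the precision of the state does not depend on the size parameter.

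Let $\widehat y$ maximize $p(\cdot\mid Z_\rho)$. Then
\[
P(g=Y)\le P(g=\widetilde Y)+\varepsilon'\le P(\widehat y=\widetilde Y)+\varepsilon'\le P(\widehat y=Y)+2\varepsilon' .
\]
For log loss, we may take $\varepsilon$ to be a power of two. Put $\beta=\varepsilon/4$ and $\bar p=(1-\beta)p+\beta/K$. The ratio $h/\bar p$ lies in $[0,K/\beta]$, and its superlevel sets are admissible tests. Hence
\[
\E\frac{h(Y\mid X)}{\bar p(Y\mid Z_\rho)}
\le\E\frac{h(\widetilde Y\mid X)}{\bar p(\widetilde Y\mid Z_\rho)}+\frac{K\varepsilon'}\beta
\le\frac1{1-\beta}+\frac\varepsilon2\le1+\varepsilon .
\]
The claim follows from $\log u\le u-1$.
\end{proof}

\subsection{Proof of the Learning Guarantee}\label{app:learn}

Let $\Lambda=(2r/\sigma)^{C_0}$ for a sufficiently large absolute constant $C_0$. Put
\[
\zeta:=\frac{\varepsilon}{16n^2},\qquad\gamma:=\frac\zeta{4n\Lambda}.
\]
Write $P_v$ for the law of $X_v$. Before the first round, we estimate certain moments entrywise to accuracy $\gamma$ by empirical averages. In case (A) these are the marginals $q_v(i)=P(Y_{\pa(v)}=i)$, and in case (B) they are the matrices $\Sigma_t$. The estimates are written with hats.

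Step 1 analyzes the loop for any polynomial-size list of gates with coordinates in $[-1,1]$. Each gate depends on the inputs only through the values $\hG_u(x_u)$. The laws $\pi_v$ may have total mass below one, meaning that the sampler may abort. The later steps supply the gates and the samplers.

\medskip\noindent\textbf{Step 1: Termination and the stopping condition.}
Estimate each candidate's correlation to accuracy $\alpha/4$. Every candidate with correlation at least $\alpha$ is then accepted, and every accepted candidate has correlation at least $\alpha/2$. Since $|c|\le1$, an update lowers $\sum_v\E\|G_v(X_v)-\hG_v(X_v)\|_F^2$ by at least $\alpha^2/4$. This potential starts at most $nr^2$, so there are at most $4nr^2/\alpha^2$ updates.

With each update we store the numerical values of all the other fits that its gate uses. Evaluating the update at a new $x$ then takes the previous value $\hG_v(x)$, one call to $g$, and polynomially many operations. Evaluation time thus grows additively over the rounds.

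For an environment $\omega$, define
\[
\viol_v(\omega):=\max_{\chi,i}\ \sup_{f\in\mathcal F_v}
\bigl|\E[\chi(\omega,X_v)f(X_v)(G_v-\hG_v)_i(X_v)]\bigr|\ \le2,
\]
where $\chi$ ranges over the coordinates of the gates. Whenever a round reaches its second stage, the constant candidates have been rejected, so
\begin{equation}\label{eq:mean}
\|\E(G_v-\hG_v)(X_v)\|_\infty\le\gamma\qquad\text{for all }v .
\end{equation}
If $\pi_v(\viol_v>\gamma)>\gamma$, each draw of $\omega$ yields an accepted candidate with probability at least $2\gamma/3$. Take $O(\gamma^{-1}\log(nr/(\alpha\delta)))$ draws per node and round. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/2$, all estimates are accurate and the final fits satisfy
\begin{equation}\label{eq:stop}
\sum_\omega\pi_v(\omega)\bigl(\gamma+\viol_v(\omega)\bigr)\le4\gamma\qquad\text{for all }v .
\end{equation}
The samplers below use rejection, with acceptance probability at least $1/\Lambda$ whenever \eqref{eq:mean} holds. Their total time is therefore polynomial except with probability $\delta/2$. It remains to derive \eqref{eq:mc} from \eqref{eq:mean} and \eqref{eq:stop}.

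\medskip\noindent\textbf{Step 2: Observed Markov events.}
The true and the fitted kernels are
\[
\kappa_v(x,j\mid i)=\frac{P_v(x)G_v(x)_{ij}}{q_v(i)},\qquad
\widehat\kappa_v(x,j\mid i)=\frac{P_v(x)\hG_v(x)_{ij}}{\widehat q_v(i)} .
\]
The recursion and the prediction are
\[
z_v(i)=\frac1{\widehat q_v(i)}\sum_j\hG_v(x_v)_{ij}\prod_{c\text{ a child of }v}z_c(j),
\qquad
p=\frac{\widehat q_\rho(1)z_\rho(1)}{\sum_y\widehat q_\rho(y)z_\rho(y)},
\]
with $p=1/2$ if the denominator vanishes. Let $Q(x,y)$ be the nonnegative measure obtained from $\widehat q_\rho$ and the fitted kernels by summing over the events. Then $Q(x,y)=\widehat q_\rho(y)z_\rho(y)\prod_vP_v(x_v)$. The gates are $\chi(x,y)=(y-p)\psi(p)$ for $\psi\in\Psi$. By construction, $\sum\chi hQ=0$ for every function $h$ of $x$.

Order the nodes arbitrarily. To sample $\pi_v$, draw $y\sim\widehat q_\rho$ and proceed from the root to the leaves. Use the normalized fitted kernel at nodes before $v$ in the order, and the true kernel at nodes after $v$. At $v$, draw $Y_v$ uniformly and draw no input. Return $y$ and the inputs.

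A true kernel is sampled by waiting for a record with the required parent event. A fitted kernel is sampled by drawing $x\sim P_v$ and a uniform $j$, and accepting with probability $\hG_v(x)_{ij}$. By \eqref{eq:mean}, the acceptance probability is at least $\sigma/(2r)$, and each fitted kernel has mass at most $1+1/n$.

Pass from $P$ to $Q$ by replacing first the law of $Y$, and then the kernels in the chosen order. The first replacement changes the integral of $\chi h$ by at most $2\gamma$. The replacement at $v$ changes it by
\[
\sum_{\omega,i,j}W(\omega,i,j)\sum_x(\chi h)(\omega,x)\,(\kappa_v-\widehat\kappa_v)(x,j\mid i).
\]
Here $W\ge0$ is the product of all the other factors, summed over the remaining events. It satisfies
\[
\sum_{i,j}W(\omega,i,j)\le r(1+1/n)^n\pi_v(\omega)\le3r\pi_v(\omega).
\]
We also have
\[
\kappa_v-\widehat\kappa_v=\frac{P_v\,(G_v-\hG_v)+(\widehat q_v-q_v)\kappa_v}{\widehat q_v}.
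\]
For $h\in\mathcal H$, the function $h(\omega,\cdot)$ lies in $\mathcal F_v$. The inner sum is thus at most $2(\viol_v(\omega)+\gamma)/\sigma$ in absolute value. By \eqref{eq:stop},
\[
|\E[\chi h]|\le2\gamma+24nr\gamma/\sigma\le\varepsilon .
\]
This proves \eqref{eq:mc} in case (A).

\medskip\noindent\textbf{Step 3: The recursion and the sampler for low-rank sequences.}
Let $F$ be a function of the future at cut $t$, and let $H$ be a function of the past. The bilinear form $\E[FH]$ has rank $r_t$, and its restriction $\Sigma_t$ to the given tests is invertible. Hence
\[
\E[FH]=\E[FI_t^\top]\,\Sigma_t^{-1}\,\E[O_tH].
\]
Put $M_t:=P_t(x_t)G_t(x_t)\Sigma_{t-1}^{-1}$. Induction on $t$, using this identity at cut $t-1$, gives
\begin{equation}\label{eq:prod}
M_t\cdots M_{u+1}=\E\bigl[O_tI_u^\top\one\{X_{u+1:t}=x_{u+1:t}\}\bigr]\Sigma_u^{-1}\qquad(0\le u<t).
\end{equation}
In particular, $\phi_t:=M_t\cdots M_1=\E[O_t\one\{X_{1:t}=x_{1:t}\}]$. Thus $\|\phi_t\|_\infty=\phi_{t,1}=P(x_{1:t})$.

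Define $W_t(x):=\hG_t(x)\widehat\Sigma_{t-1}^{-1}$, $\widehat M_t:=P_t(x_t)W_t(x_t)$ and $\hphi_t:=\widehat M_t\cdots\widehat M_1$, with $\hphi_0=1$. For $z$ with first coordinate $1$ and $\|z\|_\infty\le2$, let $m_t^+(z)$ and $m_t^-(z)$ be the expected positive and negative parts of $(W_t(X_t)z)_1$. The first row of $\E G_t(X_t)$ is $\E I_{t-1}^\top$, which is the first row of $\Sigma_{t-1}$. So \eqref{eq:mean} implies
\begin{equation}\label{eq:mass}
|m_t^+(z)-m_t^-(z)-1|\le\Lambda\gamma\le\zeta .
\end{equation}
In each round, store the matrices $W_t(x)$ at fresh samples $x$, and let $\widehat m_t(z)$ be the resulting empirical estimate of $m_t^+(z)$. The summands are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $z$. A net and Hoeffding's inequality give $\sup_z|\widehat m_t-m_t^+|\le\gamma$ with polynomially many samples. We count this among the estimates of Step 1.

The recursion starts at $z_0=1$. At step $t$ it computes $\xi_t=W_t(x_t)z_{t-1}$, and it \emph{fails} if at least one of the following holds:
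\[
\text{(F1)}\quad\|\xi_t\|_\infty\ge2\xi_{t,1},
\qquad\qquad
\text{(F2)}\quad\widehat m_t(z_{t-1})>1+1/n .
\]
Otherwise $z_t=\xi_t/\xi_{t,1}$. Failure is permanent and is encoded by the zero state. The prediction $p$ is $z_{n,2}$ clipped to $[0,1]$. Let $a_t$ indicate that no failure has occurred through step $t$, with $a_0=1$. Put $\nu_t:=a_t\hphi_{t,1}\ge0$. Then
\[
a_t\hphi_t=\nu_tz_t,\qquad a_{t-1}\hphi_t=\nu_{t-1}P_t(x_t)\xi_t .
\]

To sample $\pi_u$, generate $x_1,\dots,x_{u-1}$ in order. Draw $x_t$ by rejection, with probability proportional to $P_t(x_t)\max\{\xi_{t,1},0\}$, and abort on failure. Take $x_{u+1:n}$ from an independent record. The normalizer $m_t^+$ is at least $1/2$ by \eqref{eq:mass}, so rejection is efficient. It is at most $1+2/n$ unless (F2) holds. Therefore
\begin{equation}\label{eq:dom}
\nu_{u-1}(x_{1:u-1})\,P(x_{u+1:n})\le8\,\pi_u(x_{1:u-1},x_{u+1:n}).
\end{equation}

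\noindent\textbf{Step 4: The gates and their errors.}
Write $\be_i$ for the coordinate vectors. We use the following vector-valued gates.
\begin{enumerate}
\item[(i)] At each time $t$, the gate $\frac12a_{t-1}\one\{\text{F1 at }t\}(\varsigma\be_i-\be_1)$. The index $i$ and the sign $\varsigma$ are chosen so that $\varsigma\xi_{t,i}=\|\xi_t\|_\infty$.
\item[(ii)] At time $n$, the gate $a_n\be_1$.
\item[(iii)] At time $n$, the gate $a_n\bigl(\one\{z_{n,2}>1\}(\be_2-\be_1)-\one\{z_{n,2}<0\}\be_2\bigr)$.
\item[(iv)] At time $n$, the gates $a_n\psi(p)(\be_2-p\,\be_1)$ for $\psi\in\Psi$.
\end{enumerate}
Let $\chi$ be a gate at time $t$. Take $h=1$ for (i)--(iii), and any $h\in\mathcal H$ for (iv). We claim that
\begin{equation}\label{eq:fool}
\Bigl|\sum_{x_{1:t}}h\,\ip\chi{\phi_t-\hphi_t}\Bigr|\le\zeta .
\end{equation}
To see this, expand
\[
\phi_t-\hphi_t=\sum_{u=1}^tM_t\cdots M_{u+1}\,P_u(x_u)
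\Bigl[(G_u-\hG_u)\widehat\Sigma_{u-1}^{-1}+G_u(\Sigma_{u-1}^{-1}-\widehat\Sigma_{u-1}^{-1})\Bigr]\hphi_{u-1}.
\]
We bound the factors of the $u$th term separately.
\begin{itemize}
\item The gate vanishes unless $a_{u-1}=1$, and in that case $\|\hphi_{u-1}\|_\infty\le2\nu_{u-1}$.
\item By \eqref{eq:prod}, each entry of $M_t\cdots M_{u+1}$ is at most $(r/\sigma)P(x_{u+1:t})$ in absolute value. This also holds for the empty product.
\item In operator norm, $\|\widehat\Sigma_{u-1}^{-1}\|\le2/\sigma$ and $\|\Sigma_{u-1}^{-1}-\widehat\Sigma_{u-1}^{-1}\|\le2r\gamma/\sigma^2$.
\end{itemize}
Sum first over $x_u$. With the other inputs fixed, $h$ lies in $\mathcal F_u$. So each pairing of a gate coordinate with an entry of $G_u-\hG_u$ contributes at most $\viol_u(\omega)$. By \eqref{eq:dom}, the $u$th term is at most $\Lambda\sum_\omega\pi_u(\omega)(\gamma+\viol_u(\omega))$ in absolute value. By \eqref{eq:stop}, the total is at most $4n\Lambda\gamma=\zeta$. This proves \eqref{eq:fool}.

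\medskip\noindent\textbf{Step 5: Failure is rare, and the prediction passes the tests.}
For gate (i), we have $\ip\chi{\phi_t}\le0$. On the event that $a_{t-1}=1$ and (F1) holds, we also have $\ip\chi{\hphi_t}\ge\|\hphi_t\|_\infty/4$. So \eqref{eq:fool} gives
\begin{equation}\label{eq:F1}
\sum a_{t-1}\one\{\text{F1 at }t\}\,\|\hphi_t\|_\infty\le4\zeta .
\end{equation}
A negative value of $\xi_{t,1}$ implies (F1). Hence $\sum\nu_{t-1}m_t^-(z_{t-1})\le4\zeta$. If (F2) holds, then \eqref{eq:mass} gives $m_t^-\ge1/n-\gamma-\zeta\ge1/(2n)$. The $\nu_{t-1}$-mass of (F2) is therefore at most $8n\zeta$. Combining this with \eqref{eq:mass} and \eqref{eq:F1} yields
\[
\|\nu_t\|_1\ge(1-\zeta)\bigl(\|\nu_{t-1}\|_1-8n\zeta\bigr)-4\zeta .
\]
By induction, $\|\nu_n\|_1\ge1-13n^2\zeta$. Gate (ii) transfers this bound to the data: $P(a_n=0)\le14n^2\zeta$.

For gate (iii), we have $\ip\chi{\phi_n}\le0$, because $0\le\phi_{n,2}\le\phi_{n,1}$. Hence $\sum\nu_n|z_{n,2}-p|\le\zeta$. Gate (iv) now gives
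\[
\bigl|\E[a_n(Y-p)\psi(p)h]\bigr|\le\zeta+\sum\nu_n|z_{n,2}-p|\le2\zeta .
\]
Adding the failure probability gives at most $16n^2\zeta=\varepsilon$. This proves \eqref{eq:mc} in case (B).

\medskip\noindent\textbf{Step 6: Losses.}
The constant $1$ lies in $\mathcal H$. So \eqref{eq:mc} gives
\[
\E(Y-p)^2-\E(Y-h)^2=2\E[(Y-p)(h-p)]-\E(h-p)^2\le4\varepsilon
\]
and
\[
\E[(2Y-1)h]\le\E|2p-1|+2\varepsilon\le\E[(2Y-1)\operatorname{sign}(2p-1)]+4\varepsilon .
\]
This completes the proof of Theorem~\ref{thm:learn}.\qed

\subsection{Proofs of the Separations}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m=r/2$. Let $X_1=\xi$ be uniform on $\{0,1\}^m$. For a function $J:\{0,1\}^m\to[m]$, set $X_2=J(\xi)$ and $Y=\xi_{J(\xi)}$. The pair $(X_2,Y)$ is a function of $X_1$ with at most $r$ values. This proves (a) and the rank bound. A multiplexer proves (b).

Choose $J$ uniformly at random. For a fixed circuit $F(\xi,j)$, the accuracy is an average of $2^m$ independent indicators. Its mean is $\Pr[F(\xi,j)=\xi_j]$, where $j$ is uniform and independent of $\xi$. By Hoeffding's inequality, the accuracy exceeds this mean by more than $2^{-m/8}$ with probability at most $\exp(-2\cdot2^{3m/4})$. There are $\exp(O(m2^{m/2}))$ circuits of size at most $2^{m/2}$. For large $m$, we can therefore fix a $J$ for which no such circuit has this excess.

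Suppose that $F$ depends on $\xi$ only through a $b$-bit state $Z_1$. The bits of $\xi$ are independent, so $\sum_jI(\xi_j;Z_1)\le b\log2$. Pinsker's and Jensen's inequalities give
\[
\Pr[F(\xi,j)=\xi_j]\le\frac12+\frac1m\sum_j\sqrt{\tfrac12I(\xi_j;Z_1)}\le\frac12+\sqrt{b/r}.
\]
This proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Let $Y$ be a fair bit, and let every event equal $Y$. Given $Y$, the inputs are independent. They take the values $(1,0,-\frac12)$ with probabilities
\[
(\tfrac14,\tfrac34,0)\quad\text{if }Y=1,
\qquad
(\tfrac1{12},\tfrac14,\tfrac23)\quad\text{if }Y=0 .
\]
Then $\E X_t=0$ and $\E X_t^2=\E[(2Y-1)X_t]=1/4$. The least-squares affine fits of $\one\{Y=1\}$ and $\one\{Y=0\}$ are thus $(1+x)/2$ and $(1-x)/2$. The off-diagonal entries of $T_t$ vanish.

Belief propagation gives the two labels weights proportional to $\prod_t(1+x_t)$ and $\prod_t(1-x_t)$. The first weight is always positive. The second vanishes as soon as some $x_t=1$. Given $Y=0$, this happens with probability $1-(11/12)^n$, which proves the first claim.

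For the competitor, replace each $x_t$ by an independent bit with mean $(2x_t+1)/3$, and predict $1$ if the bits sum to more than $n/3$. The acceptance probability is affine in each $x_t$. Given $Y$, the bits are independent, with mean $1/2$ if $Y=1$ and mean $1/6$ if $Y=0$. Hoeffding's inequality bounds the error by $e^{-n/18}$.
\end{proof}

\end{document}
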